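\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\proofpart}[1]{\par\medskip\noindent\textbf{#1}\enspace}
\setlist[enumerate]{label=\textup{(\alph*)},itemsep=0.15em,topsep=0.3em}

\title{\bfseries EF1 and PO with Strictly Increasing Valuations:\\ A Tight Threshold for Four or More Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many indivisible goods are needed to make envy-freeness up to one good (EF1) incompatible with Pareto optimality (PO) when all valuations are strictly increasing?
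Teh (2026) showed that the answer for two agents is eight, and left the question open for more agents.
We prove that the answer is exactly $n+5$ for every number $n\ge4$ of agents.
For every $n$, each instance with strictly increasing valuations and at most $n+4$ goods has an EF1 and PO allocation; ties are allowed and submodularity is not assumed.
For every $n\ge4$, we give an instance with $n+5$ goods and no such allocation, using only two distinct valuations, both strictly increasing and submodular.
For three agents, we show that the answer is eight or nine, but do not determine which.
\end{abstract}

\section{Introduction}

An allocation of indivisible goods is usually judged on two counts, fairness and efficiency.
The standard fairness requirement is \emph{envy-freeness up to one good} (EF1): an agent may prefer another bundle to her own, but not after a suitable good is deleted from it.
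The standard efficiency requirement is \emph{Pareto optimality} (PO).
Under monotone valuations, each can be met on its own. Whether they can be met together depends on the valuations.

They can when valuations are additive~\cite{CKMPSW19}.
For submodular valuations, Mackenzie and Suzuki~\cite{MS26} and Chandramouleeswaran and Nimbhorkar~\cite{CN26} found two-agent counterexamples, both with zero marginal values.
Teh~\cite{Teh26} then considered \emph{strictly increasing} valuations, under which every additional good helps.
He proved that two such agents always have an EF1 and PO allocation of at most seven goods, and may have none with eight.
His paper closes by asking for the corresponding number with more agents:
\begin{quote}
\emph{For $n\ge3$ agents with strictly increasing valuations, what is the least number $m^*(n)$ of goods in an instance with no EF1 and PO allocation?}
\end{quote}
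We answer this question exactly for all $n\ge4$, and to within one good for $n=3$.

Our first contribution is a family of small counterexamples.
For every $n\ge4$, we construct one with $n+5$ goods and two types of agents (Theorem~\ref{thm:counter}).
The excess of goods over agents is therefore smaller than the six that two agents require, and it does not grow with $n$.
We also give a three-agent counterexample with nine goods (Theorem~\ref{thm:three}).
All of these valuations can be taken to be submodular as well as strictly increasing.

Our second and main contribution is the matching existence theorem: for every $n$, each instance with strictly increasing valuations and at most $n+4$ goods has an EF1 and PO allocation (Theorem~\ref{thm:exist}).
Together with Teh's two-agent theorem, which our bounds do not imply, this gives
\[
m^*(2)=8,\qquad m^*(3)\in\{8,9\},\qquad m^*(n)=n+5\quad\text{for all }n\ge4.
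\]

As in~\cite{Teh26}, the existence proof uses utility thresholds, because they survive Pareto improvements.
The new difficulty is that most agents hold a single good, and a Pareto improvement can change which agents these are.
We control such changes through a matroid on the agents, whose rank turns out to be at most three regardless of $n$.

The counterexamples appear in Section~\ref{sec:counter} and the existence theorem in Section~\ref{sec:exist}.

\subsection{Related Work}

EF1 goes back to Lipton et al.~\cite{LMMS04} and Budish~\cite{Budish11}.
It is compatible with PO for additive valuations, by Caragiannis et al.~\cite{CKMPSW19}, for matroid-rank valuations, by Benabbou et al.~\cite{BCIZ21}, and for identical strictly increasing valuations, by Plaut and Roughgarden~\cite{PR20}.
The last result shows that two distinct valuations, as in Theorem~\ref{thm:counter}, are the fewest possible.

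The closest work is Teh's~\cite{Teh26}.
Besides his use of thresholds, we rely on his observation that an EF1 violation exhibits two families of better bundles: the agent's own bundle plus a good, and the envied bundle minus a good.
Our three-agent example is built from the extremal case of his cross-intersection lemma.
Mackenzie and Suzuki~\cite{MS26} extend their submodular example to more agents by padding with zero marginals and by taking copies.
Chandramouleeswaran and Nimbhorkar~\cite{CN26} determine two-agent thresholds for EF$k$ and PO when zero marginals are allowed.

Instances with few more goods than agents have also been studied for \emph{envy-freeness up to any good} (EFX), without an efficiency requirement.
For monotone valuations, Mahara~\cite{Mahara24} proved existence with at most $n+3$ goods, Akrami et al.~\cite{AMM26} gave counterexamples with $n+5$ goods for $n\ge3$, and a recent preprint~\cite{EFXthreshold} proves existence with $n+4$.
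The numbers agree with ours for $n\ge4$, but the problems differ: two agents always have an EFX allocation~\cite{PR20}, and every EFX allocation can be Pareto dominated even for positive additive valuations~\cite{MRT26}.
Our main counterexample shares two design features with that of Akrami et al.
Apart from a few exceptions, a triple is valued according to its best pair, and further agents are added as copies, together with goods that the copies like.
Improving a partial allocation along envy paths, which we do repeatedly, is a standard technique~\cite{LMMS04,CKMS21,Mahara24}.

\section{Preliminaries}

An instance consists of a set $N$ of $n$ agents, a finite set $M$ of goods, and a valuation $v_i:2^M\to\mathbb R_{\ge0}$ for each $i\in N$.
Throughout the paper, valuations satisfy $v_i(\varnothing)=0$ and are \emph{strictly increasing}: $v_i(S)<v_i(T)$ whenever $S\subsetneq T$.
Incomparable sets may have equal values.
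We write $S+g$ for $S\cup\{g\}$ and $S-g$ for $S\setminus\{g\}$, and identify a good with its singleton.
A valuation $v$ is \emph{submodular} if $v(S+g)-v(S)\ge v(T+g)-v(T)$ for all $S\subseteq T$ and $g\notin T$.
Sets of two, three and four goods are \emph{pairs}, \emph{triples} and \emph{quadruples}.

A \emph{partial allocation} $X=(X_i)_{i\in N}$ gives the agents disjoint bundles.
Goods in no bundle are \emph{spare}, and an \emph{allocation} is a partial allocation with no spare good.

\begin{definition}[EF1 and PO]
Agent $i$ \emph{violates EF1} in an allocation $X$ if there is a nonempty bundle $X_j$ with $v_i(X_j-g)>v_i(X_i)$ for all $g\in X_j$.
The allocation is \emph{EF1} if no agent does so.
An allocation $Y$ \emph{Pareto dominates} $X$ if no agent is worse off in $Y$ and some agent is better off, and $X$ is \emph{PO} if no allocation Pareto dominates it.
A \emph{counterexample} is an instance with no EF1 and PO allocation.
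\end{definition}

\begin{lemma}\label{lem:pad}
If there is a counterexample with $n$ agents and $m$ goods, then there is one with $n$ agents, $m+1$ goods, and the same number of distinct valuations.
\end{lemma}

\begin{proof}
Let $\varepsilon>0$ be smaller than every positive difference between two values of any $v_i$.
Add a good $z$ that increases the value of every bundle by $\varepsilon$.
Suppose that $X'$ is EF1 and PO in the new instance, and obtain $X$ by deleting $z$.
A Pareto improvement of $X$ would yield one of $X'$ by returning $z$ to its holder, so $X$ is PO.
If $X_j\ne\varnothing$, then for each $i$ some $g\in X'_j$ satisfies $v_i(X_i)+\varepsilon\ge v_i(X_j-g)$, and hence $v_i(X_i)\ge v_i(X_j-g)$.
If $g=z$, any good of $X_j$ can be deleted instead. Thus $X$ is EF1, a contradiction.
\end{proof}

EF1 and PO depend only on how each agent orders the bundles, so submodularity comes for free.
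Representations of this kind are known; see Chambers and Echenique~\cite{CE09} and Akrami et al.~\cite{AMM26}.

\begin{lemma}\label{lem:submodular}
Every strictly increasing valuation $v$ orders the bundles, including ties, in the same way as some integer-valued, strictly increasing, submodular valuation.
\end{lemma}

\begin{proof}
Let $k(S)$ be the number of distinct values of $v$ greater than $v(S)$, and put $\hat v(S)=2^{k(\varnothing)}-2^{k(S)}$.
This preserves the order. If $S\subsetneq T$ and $g\notin T$, then
\[
\hat v(S+g)-\hat v(S)\ge2^{k(S)-1}\ge2^{k(T)}>\hat v(T+g)-\hat v(T).\qedhere
\]
\end{proof}

\section{Counterexamples with Few Goods}\label{sec:counter}

\subsection{Four or More Agents}

Fix $n\ge4$. There are nine \emph{core} goods $o,a_1,b_1,a_2,b_2,z_1,z_2,z_3,z_4$ and $n-4$ \emph{extra} goods $h_1,\dots,h_{n-4}$. Put
\[
\begin{array}{lll}
T_1=\{o,a_1,b_1\},& R_1=\{z_1,z_2\},& S_1=\{z_3,z_4\},\\[2pt]
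T_2=\{o,a_2,b_2\},& R_2=\{z_1,z_3\},& S_2=\{z_2,z_4\}.
\end{array}
\]
Each of $R_1,S_1$ meets each of $R_2,S_2$.
Two agents have type~1, and the other $n-2$ have type~2.
An agent of type $t$ has the following valuation $\varphi_t$.
\begin{itemize}[itemsep=0.15em,topsep=0.3em]
\item A single good is worth $1$, except that $\varphi_2(h_\ell)=5+2\ell$.
\item The pair $R_t$ and the three pairs inside $T_t$ are worth $6$, and $S_t$ is worth $4$. Every other pair is worth $2$, except that type~2 values a pair containing an extra good at $6+2\ell$, where $\ell$ is the largest index of an extra good in it.
\item The triples $T_1$ and $T_2$ are both worth $2n$. Every other triple is worth one more than its best pair, and hence at most $2n-1$.
\item A set $S$ of four or more goods is worth $2n+|S|$.
\end{itemize}
Both valuations are strictly increasing.

\begin{theorem}\label{thm:counter}
This instance has no EF1 and PO allocation.
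Consequently, for all $n\ge4$ and $m\ge n+5$, there is a counterexample with $n$ agents, $m$ goods, and two distinct valuations, both integer-valued, strictly increasing, and submodular.
\end{theorem}

\begin{proof}
The second statement follows from the first by Lemmas~\ref{lem:pad} and~\ref{lem:submodular}.
For $\{s,t\}=\{1,2\}$, consider two divisions of the core among two agents of each type:
\[
\begin{array}{ccccc}
\toprule
&\text{type-$t$ bundles}&\text{values}&\text{type-$s$ bundles}&\text{values}\\
\midrule
D_t& R_t,\ S_t&6,\ 4& T_t,\ T_s-o&2n,\ 6\\
D'_t& R_t,\ T_t-o&6,\ 6& T_s,\ S_t&2n,\ 2\\
\bottomrule
\end{array}
\]
Let $X$ be an EF1 allocation. We use these divisions to Pareto dominate it.

\proofpart{Some bundle has at least three goods.}
By EF1, every agent has utility at least $2$.
So no bundle is empty, and every singleton bundle is an extra good held by a type-2 agent.
There are $n+5$ goods and at most $n-4$ singletons.
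Hence all extra goods are singletons, and two agents of each type divide the core into a triple and three pairs.
Let $s$ be the type of the agent holding the triple $F$, let $E$ be the core pair held by the other type-$s$ agent, and let $t$ be the other type.
We leave the extra goods in place.

Suppose first that both type-$t$ agents in the core have utility $6$.
They hold $R_t$ and a pair inside $T_t$.
Since $R_t$ meets $R_s$ and $S_s$, either $\varphi_s(E)=2$ or $E\subseteq T_s$.
If $\varphi_s(E)=2$, then $F\ne T_s$, as otherwise the holder of $E$ would violate EF1.
Also $F\ne T_t$, so $\varphi_s(F)<2n$ and $D'_t$ is a Pareto improvement.
If $E\subseteq T_s$, then $F$ consists of $S_t$ and one good of $T_1\cup T_2$.
Thus $\varphi_s(F)=3$, and $D_s$ is a Pareto improvement.

Suppose instead that one of these two type-$t$ agents has utility at most $4$.
Then $D_t$ is a Pareto improvement unless the four utilities already equal those in $D_t$.
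In that event, a type-$t$ agent holds $S_t$, we have $\varphi_s(E)=6$, and $F\in\{T_1,T_2\}$.
Since $S_t$ meets $R_s$, we get $E\subseteq T_s$ and so $F=T_t$.
But then the holder of $S_t$ violates EF1.

\proofpart{Every bundle has at most two goods.}
At least two type-2 agents hold no extra good. Let $j$ be one of least utility among them; her utility is at most $6$.
List the other $n-3$ type-2 agents in nondecreasing order of utility.
A bundle of $X$ worth more than $h_\ell$ to type~2 contains one of $h_\ell,\dots,h_{n-4}$, so at most $n-3-\ell$ listed agents hold such a bundle.
Hence, for each $\ell\le n-4$, we can give $h_\ell$ to the $\ell$-th listed agent without hurting her.
We divide the core among $j$, the two type-1 agents, and the last listed agent. The last listed agent receives the triple and strictly gains.

If some type-1 agent has utility at most $4$, use $D_1$.
Otherwise the type-1 agents hold $R_1$ and a pair inside $T_1$.
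A type-2 agent without an extra good then has utility above $2$ only if she holds a pair inside $T_2$, and at most one agent does.
So $j$ has utility at most $2$, and we use $D'_1$.
In both cases nobody loses.
\end{proof}

\subsection{Three Agents}

Let $M=Z+h$, where $|Z|=8$ and $h\notin Z$.
Choose triples $P_1,P_2,P_3\subseteq Z$, any two of which share exactly one good.
A quadruple in $Z$ is \emph{special for $i$} if it contains $P_i$ or is disjoint from $P_i$.
For $i\ne j$, the sets $P_i\cap P_j$, $P_i\setminus P_j$, $P_j\setminus P_i$ and $Z\setminus(P_i\cup P_j)$ have sizes $1,2,2,3$.
Hence a quadruple special for $i$ meets every quadruple special for $j$, as in~\cite[Lemma~4.3]{Teh26}. Define
\[
v_i(S)=\begin{cases}
6+|S|&\text{if $h\in S$ or $|S|\ge5$},\\
6&\text{if $S$ is special for $i$},\\
5&\text{if $S=P_i$},\\
|S|&\text{otherwise.}
\end{cases}
\]
These valuations are strictly increasing.

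\begin{theorem}\label{thm:three}
This instance has no EF1 and PO allocation. Consequently, for every $m\ge9$, there is a three-agent counterexample with $m$ goods and integer-valued, strictly increasing, submodular valuations.
\end{theorem}

\begin{proof}
Let $X$ be EF1. Suppose that some bundle has at least five goods.
The other two agents each have utility at least $4$, and hold at most four goods in total.
So one holds $h$ alone and the other, say $i$, holds $P_i$.
The remaining bundle is $Z\setminus P_i$, and $i$ violates EF1.

Thus every bundle has at most four goods.
The holder of $h$ has utility at most $10$, and the other two agents have utility at most $6$.
They cannot both hold their special quadruples, so one of them, say $i$, has utility at most $5$.
Give $P_i$ to $i$, give $h$ to the other, and give $Z\setminus P_i$ to the former holder of $h$.
The utilities become $5,7,11$, a Pareto improvement.
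Lemmas~\ref{lem:pad} and~\ref{lem:submodular} give the second statement.
\end{proof}

\section{Existence with at Most \texorpdfstring{$n+4$}{n+4} Goods}\label{sec:exist}

We now show that no counterexample has fewer goods than the one in Theorem~\ref{thm:counter}.

\begin{theorem}\label{thm:exist}
Every instance with $n$ agents, at most $n+4$ goods, and strictly increasing valuations has an allocation that is both EF1 and PO.
\end{theorem}

By Lemma~\ref{lem:pad}, it suffices to treat exactly $n+4$ goods.
\emph{For the rest of this section, we fix a counterexample with $n+4$ goods and derive a contradiction.}

The proof starts from a partial allocation in which $r$ agents hold pairs, the others hold single goods, and every agent prefers her bundle to each good that is spare or lies in a pair.
We take $r$ as large as possible.
Section~\ref{sec:frames} shows that $r\in\{1,2,3\}$, and the following subsections exclude the three values.

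\subsection{Thresholds and Frames}\label{sec:frames}

A \emph{threshold vector} $w$ assigns to each agent $i$ a value $w_i$ that $v_i$ takes on some nonempty set.
There are finitely many threshold vectors, and we order them coordinatewise.
Under $w$, agent $i$
\begin{itemize}[itemsep=0.1em,topsep=0.3em]
\item \emph{accepts} $S$ if $v_i(S)\ge w_i$;
\item \emph{desires} $S$ if $v_i(S)>w_i$;
\item \emph{covets} a nonempty set $T$ if she desires $T-g$ for every $g\in T$.
\end{itemize}
An agent desires every proper superset of a set she accepts.
To \emph{raise} an agent to a family of sets that she desires is to replace her threshold by her least value for a set in the family.
A partial allocation \emph{meets} $w$ if every agent accepts her bundle.
A \emph{witness} for $w$ is an allocation meeting $w$ in which some bundle is coveted by an agent other than its holder.

\begin{lemma}\label{lem:witness}
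If a partial allocation meets $w$, then $w$ has a witness. For any given agent $j$, the witness can be chosen to maximize $j$'s utility among all allocations meeting $w$.
\end{lemma}

\begin{proof}
Handing out the spare goods gives an allocation meeting $w$.
Among such allocations, maximize $j$'s utility and then the sum of utilities.
The result is PO, so some agent violates EF1. She covets the bundle in question.
\end{proof}

Call a bundle \emph{large} if it has at least two goods. Only large bundles can be coveted.
An allocation meeting $w$ has no empty bundle, so its large bundles have sizes
\[
(5),\quad(4,2),\quad(3,3),\quad(3,2,2),\quad\text{or}\quad(2,2,2,2).
\]
We will often use the following count for such an allocation and a set $G$ of goods.
\begin{enumerate}[leftmargin=2.8em]
\item[(C)] If $|G|+k$ agents accept no single good outside $G$, and $p$ goods of $G$ lie in large bundles, then at least $k+p$ of these agents hold large bundles.
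\end{enumerate}

The next lemma concerns \emph{assignments}, which give each agent in a set $L$ one object, with different agents receiving different objects.
Write $u_i$ for agent $i$'s value for her object.
Draw an arc $x\to y$ if the holder $i$ of $x$ has $v_i(y)\ge u_i$, and call the arc \emph{strict} if $v_i(y)>u_i$.

\begin{lemma}\label{lem:assign}
Suppose that $L\ne\varnothing$ and that no assignment Pareto dominates the given one.
Then no strict arc lies on a cycle.
Moreover, there is a nonempty $L_0\subseteq L$ such that the set $G$ of objects held by $L\setminus L_0$ has the following properties.
\begin{enumerate}
\item We have $v_i(x)\le u_i$ for all $i\in L$ and $x\notin G$, with strict inequality if $i\notin L_0$.
\item Every object of $G$ is the end of a path that starts with a strict arc from an object held by $L_0$ and then stays in $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
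A strict arc lies on no cycle and on no path to an unassigned object, since moving the agents along it would be a Pareto improvement.
Let $G$ consist of the ends of all walks that start with a strict arc.
These objects are all assigned. Let $L_0$ be the agents whose objects are outside $G$.
Every strict arc ends in $G$ and no arc leaves $G$, which gives~(a).
If such a walk starts inside $G$, we can prepend another one.
No strict arc can recur in this process, so eventually the walk starts outside $G$.
This gives~(b), and also shows that $L_0\ne\varnothing$.
\end{proof}

A \emph{matching} of a set of goods into a set of agents gives each of these goods to a different agent who accepts it.
The \emph{neighbors} of a set $K$ of goods are the agents who accept at least one single good of $K$.

\begin{definition}[Frames]
A \emph{frame} of rank $r\ge1$ is a pair $(W,w)$, where $W$ is a set of $r+4$ goods and $w$ is a threshold vector, such that no agent accepts a single good of $W$ and the set $H=M\setminus W$ can be matched into $N$. Note that $|H|=n-r$.
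\begin{itemize}[itemsep=0.15em,topsep=0.3em]
\item A \emph{base} is a set $J$ of $r$ agents such that $H$ can be matched onto $N\setminus J$.
\item A \emph{configuration} is a partial allocation consisting of such a matching and of disjoint accepted subsets of $W$ for the agents of $J$.
\item A \emph{pair configuration} is one in which these subsets are all pairs. A \emph{pair frame} is a frame that has a pair configuration.
\item A nonempty set $K\subseteq H$ is \emph{tight} if it has exactly $|K|$ neighbors.
\end{itemize}
\end{definition}

The bases of a frame are the bases of a matroid on $N$, namely the dual of a transversal matroid; see~\cite{Oxley11}.
We use the usual terminology.
A \emph{loop} is an agent in no base.
Two non-loops are \emph{parallel} if they are equal or lie in no common base.
This is an equivalence relation, and an agent in a base can be replaced by any agent parallel to her.
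Any subset of a base can be extended to a base using agents from any other given base.

\begin{lemma}\label{lem:hall}
Let $(W,w)$ be a frame.
\begin{enumerate}
\item An agent is a loop if and only if she is a neighbor of a tight set. A union of tight sets is tight.
\item If the frame is loopless, then for each parallel class $C$ there is a set $H_C\subseteq H$ of $|C|-1$ goods all of whose neighbors lie in $C$. In particular, in every matching of $H$ that omits an agent $a\in C$, the agents of $C-a$ hold exactly $H_C$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim in~(a) is Hall's theorem.
For a fixed matching of $H$, a nonempty set is tight exactly when its only neighbors are its holders. This property is preserved by unions.

For~(b), fix $a\in C$ and a matching of $H$ omitting $a$.
For each $c\in C-a$, Hall's theorem gives a set $K_c$ with fewer than $|K_c|$ neighbors outside $\{a,c\}$.
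As no set is tight, $K_c$ has exactly $|K_c|+1$ neighbors, including $a$ and $c$.
No base contains two of them, so they all lie in $C$.
The fixed matching sends $K_c$ onto its neighbors other than $a$.
It therefore sends $H_C=\bigcup_c K_c$ onto $C-a$.
\end{proof}

If a frame has a tight set, spare goods can be used to force more large bundles.

\begin{lemma}\label{lem:absorb}
Let $(W,w)$ be a frame with a tight set $K_0$ and a configuration with $s\ge1$ spare goods.
There is a nonempty $K\subseteq K_0$ such that, for each $t$ with $1\le t\le\min(|K|,s)$, some $w'\ge w$ has the following properties.
\begin{enumerate}
\item The vector $w'$ agrees with $w$ outside the neighbors of $K_0$. It is met by a partial allocation obtained from the configuration by rematching $K_0$ and adding one spare good to each of $t$ goods of $K$.
\item Under $w'$, nobody desires a good of $K$, and $K$ has exactly $|K|-t$ neighbors. Thus at least $t$ goods of $K$ lie in large bundles of any allocation meeting $w'$.
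\end{enumerate}
If $t=|K|$, then $(W\cup K,w')$ is a frame, and the partial allocation in \textup{(a)} is a configuration of it.
\end{lemma}

\begin{proof}
In the configuration, $K_0$ is held by its set $L$ of neighbors.
Improve this assignment until it is not Pareto dominated, and apply Lemma~\ref{lem:assign}.
Let $K$ be the goods held by $L_0$, and give a spare good to each of $t$ agents of $L_0$.
For each $i\in L$, let $w'_i$ be her value for her new bundle.
The claims follow from Lemma~\ref{lem:assign}(a).
\end{proof}

\begin{lemma}\label{lem:rank}
A pair frame exists. The largest rank $r$ of a pair frame is at most $3$, and every pair frame of rank $r$ is loopless.
\end{lemma}

\begin{proof}
We first note that the following situation is impossible:
\begin{enumerate}[leftmargin=2.8em]
\item[$(*)$] a partial allocation meets $w$, nobody desires a good outside a set $G$, and $|G|+4$ agents accept no good outside $G$.
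\end{enumerate}
Indeed, by~(C), the large bundles of a witness would be four pairs disjoint from $G$, and none of these is coveted.
A pair frame has rank at most $4$, and rank $4$ would give~$(*)$ with $G=H$.

To find a pair frame, take an assignment of single goods to all agents that is not Pareto dominated, and apply Lemma~\ref{lem:assign}.
Give a spare good to each of $\min(|L_0|,4)$ agents of $L_0$, and let $w$ be the resulting utility vector.
If $|L_0|\ge4$, then $(*)$ holds.
Otherwise $(M\setminus G,w)$ is a pair frame of rank $|L_0|$.

Finally, suppose that a pair frame of rank $r$ has a tight set.
Apply Lemma~\ref{lem:absorb} to a pair configuration, with $t=\min(|K|,4-r)$.
If $t=4-r$, then $(*)$ holds for $w'$ and $G=H\setminus K$.
Otherwise $t=|K|$, and we obtain a pair frame of larger rank.
\end{proof}

From now on, $r$ denotes this largest rank, and $W$ is the set of goods of a fixed pair frame of rank $r$.
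A \emph{star} is the family of all pairs in $W$ containing a given good.
The \emph{triangle} of a triple $Q\subseteq W$ is the family of the three pairs inside $Q$.
Both have the following property.
\begin{enumerate}[leftmargin=2.8em]
\item[(S)] If every member of a star or triangle meets a pair $R\subseteq W$, then $R$ is itself a member.
\end{enumerate}
A frame $(W,w)$ is \emph{simple} if every agent accepts all pairs of some star or some triangle.
A pair frame can be made simple by lowering each threshold, if necessary, to the least value of a pair in the star of the agent's favorite good of $W$.
No single good of $W$ becomes accepted when we do so.

For $r=3$ and $r=2$, we choose $w^*$ maximal such that $(W,w^*)$ is a simple pair frame.
It is loopless by Lemma~\ref{lem:rank}, and it satisfies:
\begin{enumerate}[leftmargin=2.8em]
\item[(M)] No pair configuration gives an agent a pair inside a triple $Q\subseteq W$ that she covets.
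\end{enumerate}
Otherwise we could raise that agent to the triangle of $Q$.

\subsection{Rank Three}

Suppose that $r=3$, so $|W|=7$. In this subsection all notions refer to $(W,w^*)$.
If a good of $H$ lies in a large bundle of an allocation meeting $w^*$, then by~(C) it is the only such good and the large bundles are four pairs.
Each of them contains a good of $W$, so none is coveted.
Hence every witness is a configuration consisting of two pairs and a coveted triple.

\begin{lemma}\label{lem:step}
Suppose that agent $j$ covets a triple $Q_0\subseteq W$.
Then there are a partition of $W$ into a triple $Q$ and pairs $S,R$, a base $\{a,b,e\}$, and an agent $\rho$ parallel to $a$, such that:
\begin{enumerate}
\item $\rho$ covets $Q$, agent $a$ accepts $S$, and both $b$ and $e$ accept $R$;
\item if an agent not parallel to $\rho$ accepts a pair in $W\setminus R$, then this pair lies in $Q$;
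\item $j$ is not parallel to $\rho$, and $R\subseteq Q_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y$ be a witness that maximizes $j$'s utility, as in Lemma~\ref{lem:witness}.
A pair configuration has a spare good, which could be given to $j$. Therefore
\begin{equation}\label{eq:j}
\text{no pair configuration gives $j$ the bundle $Y_j$.}
\end{equation}
In $Y$, let $b$ hold the triple $Q$, coveted by $\rho\ne b$, and let $a$ and $e$ hold the pairs $S$ and $R$.

\proofpart{Proof of (a).}
By~(M), $\{\rho,a,e\}$ is not a base, so $\rho$ lies in the matroid span of $\{a,e\}$.
Choose the names so that $\rho$ is not parallel to $e$. Then $\{\rho,b,e\}$ is a base.
Let $\Gamma$ be the triangle of $Q_0$ if $b=j$, and otherwise a star or triangle accepted by $b$.

Suppose that some $E\in\Gamma$ avoids $R$.
If $E\not\subseteq Q$, give $E$ to $b$, give $R$ to $e$, and give a pair in $Q\setminus E$ to $\rho$. This contradicts~(M).
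If $E\subseteq Q$, replace $Q$ by $E$ in $Y$. This contradicts~(M) if $b=j$, and~\eqref{eq:j} otherwise.
So every member of $\Gamma$ meets $R$, and $R\in\Gamma$ by~(S).
If $\rho$ were not parallel to $a$, the same argument would show that every member of $\Gamma$ meets $S$, which $R$ does not.
Hence $\rho$ is parallel to $a$. Let $C$ be their class.

\proofpart{Proof of (b).}
Let $f\notin C$ accept a pair $E\subseteq W\setminus R$.
The set $\{a,f\}$ extends to a base by one of $b,e$, both of whom accept $R$. Thus
\begin{equation}\label{eq:SE}
\text{some pair configuration gives $S$ to $a$ and $E$ to $f$.}
\end{equation}
We may replace $a$ by $\rho$ in this base. By~(M), $E$ then meets every pair inside $Q$, so $E\subseteq Q$.

\proofpart{Proof of (c).}
We claim that some pair configuration gives $S$ to $a$.
Take any pair configuration. Two of its base agents form a base with $a$; let $E,E'$ be their pairs.
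If one of these pairs avoids $R$, apply~\eqref{eq:SE}.
Otherwise $E\cup E'$ has at most two goods outside $R$.
Since $\rho$ can replace $a$, property~(M) shows that $E\cup E'$ meets every pair inside $Q$.
So there are exactly two such goods and both lie in $Q$. Hence $E$ and $E'$ avoid $S$, which proves the claim.

In this configuration, as in $Y$, the agents of $C-a$ hold $H_C$, by Lemma~\ref{lem:hall}(b).
Rematch $H_C$ as in $Y$. Every agent of $C$ then has her bundle from $Y$, so $j\notin C$ by~\eqref{eq:j}.
If a pair inside $Q_0$ avoided $R$, then~\eqref{eq:SE} with $f=j$ would contradict~(M).
Thus $R\subseteq Q_0$.
\end{proof}

\begin{proposition}\label{prop:three}
We have $r\ne3$.
\end{proposition}

\begin{proof}
Since $w^*$ has a witness, some agent covets a triple in $W$.
Lemma~\ref{lem:step} yields $Q,S,R,a,b,e,\rho$.
Apply the lemma again, to $\rho$ and $Q$, and mark its output with primes.
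Then $R'\subseteq Q$, so $S,R,R'$ are pairwise disjoint. Also $\rho$, and hence $a$, is not parallel to $\rho'$.

At least one of $b,e$ is not parallel to $\rho'$, and she accepts $R$.
Part~(b) of the second application gives $R\subseteq Q'$.
Extend $\{a,\rho'\}$ to a base by one of $b',e'$.
Giving $S$ to $a$, $R$ to $\rho'$, and $R'$ to the third agent contradicts~(M).
\end{proof}

\subsection{Rank Two}

Suppose that $r=2$, so $|W|=6$.
Let $(W,w)$ be a frame, let $w'\ge w$, and consider a witness for $w'$ with coveted bundle $T$.
If $p$ goods of $H$ lie in large bundles, there are exactly $2+p$ large bundles.
No pair meeting $W$ is coveted, so the witness has one of three forms.
\begin{enumerate}[leftmargin=3.2em]
\item[(F1)] $T$ is a triple in $W$. The other large bundles are either $W\setminus T$ alone, or a pair in $W\setminus T$ and a pair containing one good of $H$.
\item[(F2)] $T$ is a quadruple in $W$, and the only other large bundle is $W\setminus T$.
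\item[(F3)] $T$ consists of one good of $H$ and two of $W$, or of two goods of $H$. All other large bundles are pairs in $W$.
\end{enumerate}
In form~(F3), $W$ splits into three pairs, each accepted by some agent.

The next three lemmas deal with thresholds so high that $H$ can no longer be matched.

\begin{lemma}\label{lem:cut}
Let $J$ be a base of a frame $(W,w)$, let $w'\ge w$, and let $h\in H$.
Suppose that under $w'$ the set $H$ cannot be matched into $N$, but $H-h$ can be matched into $N\setminus J$.
Then there is a frame $(W,w'')$ with $w''\ge w$ that has $J$ as a base, has a tight set, and agrees with $w'$ on $J$.
\end{lemma}

\begin{proof}
Let $\mu$ be the matching of $H-h$, and let $f_0$ be the only agent of $N\setminus J$ that it omits.
Let $I$ be the set of agents from whom a $\mu$-alternating path leads to $h$ under $w'$.
On such a path, each agent accepts the good of the next, and the last accepts $h$.
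Since $H$ cannot be matched, every agent of $I$ is matched by $\mu$.
Let $K$ consist of their goods and $h$.
Under $w'$, all neighbors of $K$ lie in $I$. For any $g\in K$, shifting along a path matches $K-g$ onto $I$.

As $J$ is a base under $w$, a $\mu$-alternating path leads from $f_0$ to $h$ under $w$.
Let $f_0,\dots,f_s$ be its agents up to the first one who accepts, under $w$, some $g\in K$.
The goods of $f_1,\dots,f_s$ lie outside $K$, so none of $f_0,\dots,f_s$ belongs to $I$.
Obtain $w''$ from $w'$ by lowering the thresholds of $f_0,\dots,f_s$ to their values in $w$.
Give $f_t$ the good of $f_{t+1}$ for each $t<s$, give $g$ to $f_s$, and match $K-g$ onto $I$.
Now $H$ is matched onto $N\setminus J$.
The neighbors of $K$ under $w''$ are $I+f_s$, so $K$ is tight.
\end{proof}

\begin{lemma}\label{lem:repair}
Let $(W,w)$ be a simple loopless frame, let $w'\ge w$, let $h\in H$, and let $a\ne a'$ be agents.
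Suppose that under $w'$:
\begin{itemize}[itemsep=0.1em,topsep=0.3em]
\item $H$ cannot be matched into $N$, but $H-h$ can be matched into $N\setminus\{a,a'\}$;
\item $a$ accepts a pair $S\subseteq W$, and $a'$ accepts a set $A\subseteq W\setminus S$.
\end{itemize}
Then some frame $(W,w'')$ with $w''\ge w$ has both a tight set and a configuration whose two large bundles are $S$ and either $A$ or a pair.
\end{lemma}

\begin{proof}
If $\{a,a'\}$ is a base under $w$, apply Lemma~\ref{lem:cut}. Assume that it is not.
The matching of $H-h$ omits $a,a'$ and one further agent $b$.
Augmenting it under $w$ shows that $\{a,b\}$ or $\{a',b\}$ is a base under $w$.
Since $a$ and $a'$ are parallel, both are.

Lower $w'_b$ to $w_b$. It remains impossible to match $H$.
Indeed, an augmenting path from $a$ or $a'$ would have existed before, and one from $b$ would make $\{a,a'\}$ a base under $w$.
By~(S), agent $b$ now accepts either a pair in $W\setminus S$ or $S$ itself.
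In the first case, apply Lemma~\ref{lem:cut} with $J=\{a,b\}$, giving $S$ to $a$ and that pair to $b$.
In the second, apply it with $J=\{a',b\}$, giving $A$ to $a'$ and $S$ to $b$.
\end{proof}

\begin{lemma}\label{lem:spare}
Let $(W,w)$ be a simple loopless frame.
Suppose that a frame $(W,\bar w)$ with $\bar w\ge w$ has a tight set $K_0$ and a configuration with a spare good.
Then there is $w'\ge\bar w$, agreeing with $\bar w$ outside the neighbors of $K_0$, such that:
\begin{enumerate}
\item $H$ cannot be matched under $w'$;
\item $w'$ has a witness whose large bundles are a coveted triple in $W$, a pair in $W$, and a pair consisting of a good of $W$ and a good $h\in K_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:absorb} with $t=1$ to obtain $K$ and $w'$. This gives~(a).
In a witness for $w'$, some $h\in K$ lies in a large bundle, which excludes~(F2).
Suppose that the witness has form~(F3), so $h\in T$.
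Nobody desires $h$, so $T$ is not a pair.
Hence two agents hold pairs in $W$, and the goods of $H-h$ are singleton bundles.
Lemma~\ref{lem:repair} then gives a pair frame of rank $2$ with a tight set, contrary to Lemma~\ref{lem:rank}.
So the witness has form~(F1), as in~(b).
\end{proof}

A \emph{block} is a family of four triples in $W$: either all triples containing a given pair, or all triples inside a given quadruple.
The complements in $W$ of the members of a block form another block.
A configuration is \emph{robust} if its two large bundles are triples and each of their holders accepts all members of some block.

\begin{lemma}\label{lem:robust}
If a simple loopless frame $(W,w)$ has a robust configuration, then some agent covets a triple in $W$ under $w$.
\end{lemma}

\begin{proof}
Suppose not. Choose $\hat w\ge w$ maximal such that $(W,\hat w)$ is a frame with a robust configuration, and fix such a configuration $X$.
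Loops and bases now refer to $\hat w$.
Let $Y$ be a witness for $\hat w$. It has form~(F2) or~(F3).

\proofpart{Claims on blocks.}
We associate with $Y$ two or three blocks, each with a \emph{claimant} who desires all its members.
Each agent holding a pair in $W$ claims the block of that pair.
In form~(F2), the agent who covets $T$ claims the block of $T$.
In form~(F3) with $|T|=3$, she claims the block of the pair $T\cap W$.

Any two claimed blocks contain complementary triples.
Moreover, every block shares a triple with a claimed block.
In form~(F2), the claimed triples are those with an even number of goods in the pair $W\setminus T$.
In form~(F3), they are those containing one of three pairs that partition $W$.
In either case, every pair in $W$ extends to a claimed triple, and every quadruple in $W$ contains one.

\proofpart{Some claimant is a loop.}
Suppose that none is.
If two claimants are not parallel, they form a base, and raising both to their blocks contradicts the maximality of $\hat w$.
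So all claimants are parallel, and some base agent $j$ of $X$ is not parallel to them.
She accepts a block, and the block of its complements contains a claimed triple.
The claimant of that triple forms a base with $j$.
Raising the claimant to her block again contradicts maximality.

\proofpart{A loop cannot be a claimant.}
Let $\ell$ be a claimant who is a loop.
By Lemma~\ref{lem:hall}(a), the set $L$ of all loops is the set of neighbors of a tight set $K$.
By~(C) with $G=H\setminus K$, at least two non-loops hold large bundles in $Y$.
One of them, say $a$, holds a pair $S\subseteq W$.
The block claimed by $\ell$ contains a triple $A$ disjoint from $S$.
Obtain $w'$ from $\hat w$ by raising $\ell$ to $\{A\}$.

Under $w'$, the set $H$ cannot be matched.
Otherwise $K$ could be matched onto $L$ under $w'$, and using this matching in $X$ would contradict maximality.
On the other hand, take a matching of $H$ under $\hat w$ that omits $a$, and let $h$ be the good of $\ell$.
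It matches $H-h$ into $N\setminus\{a,\ell\}$ under $w'$.
Lemma~\ref{lem:repair} gives a frame with thresholds at least $w$, a tight set, and a configuration using at most five goods of $W$.
By Lemma~\ref{lem:spare}, a triple in $W$ is coveted under thresholds at least $w$, and hence under $w$. This is a contradiction.
\end{proof}

\begin{proposition}\label{prop:two}
We have $r\ne2$.
\end{proposition}

\begin{proof}
Adding one spare good to each pair makes a pair configuration of $(W,w^*)$ robust.
By Lemma~\ref{lem:robust}, some agent covets a triple $Q\subseteq W$ under $w^*$.
Let $C$ be her parallel class under $w^*$, let $H_C$ be as in Lemma~\ref{lem:hall}(b), and put $O=N\setminus C$ and $Z=W\setminus Q$.

\proofpart{Structure under $w^*$.}
Every agent of $C$ forms a base with every agent of $O$. In particular,
\begin{equation}\label{eq:O}
H\setminus H_C\text{ can be matched onto }O-f\text{ for every }f\in O.
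\end{equation}
By~(M), a pair in $W$ accepted by an agent of $O$ meets every pair inside $Q$, and so lies in $Q$.
As the frame is simple, \emph{the pairs in $W$ accepted by each agent of $O$ are exactly the three pairs inside $Q$}.
The same reasoning applies to any triple in $W$ coveted by an agent of $C$, so such a triple equals $Q$.
It also follows that a pair configuration has one base agent in $C$ and one in $O$, and that the latter can be replaced by any agent of $O$.
An agent of $O$ could covet no triple in $W$ other than $Q$, and~(M) excludes $Q$.
Thus \emph{$Q$ is the only coveted triple in $W$, and only agents of $C$ covet it}.

Call a frame $(W,\bar w)$ \emph{admissible} if $\bar w\ge w^*$, the two vectors agree on $O$, and some configuration has a spare good, one base agent in $C$, and one in $O$.
The frame $(W,w^*)$ is admissible.

\proofpart{Admissible frames are loopless.}
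Suppose that an admissible frame has a tight set $K_0$.
By~\eqref{eq:O}, no agent of $O$ is a loop, and every good of $H\setminus H_C$ has a neighbor in $O$.
Hence $K_0\subseteq H_C$.
Apply Lemma~\ref{lem:spare} with $w=w^*$. The resulting $w'$ agrees with $w^*$ on $O$.
The coveted triple of the witness is $Q$, so its pair $S\subseteq W$ lies in $Z$ and is held by some $a\in C$.
The witness matches $H_C-h$ into $C-a$.
Fix $f\in O$. By~\eqref{eq:O}, the set $H-h$ can be matched into $N\setminus\{a,f\}$ under $w'$.
Apply Lemma~\ref{lem:cut} with $J=\{a,f\}$, giving $S$ to $a$ and a pair inside $Q$ to $f$.
We obtain a pair frame with a tight set, contrary to Lemma~\ref{lem:rank}.

Consequently, in an admissible frame $H_C$ can be matched onto $C-c$ for every $c\in C$.
By~\eqref{eq:O}, every agent of $C$ still forms a base with every agent of $O$.

\proofpart{Case 1: for some $x\in Q$, an agent $f\in O$ accepts all triples inside $Z+x$.}
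Start from $w^*$. While some agent covets $Q$, raise her to the triangle of $Q$.
After each step the frame is admissible, since she can hold a pair inside $Q$ while $f$ holds $Z$.
The final frame is simple and loopless, and nobody covets a triple in $W$.
Giving $Q$ to the last agent raised and $Z$ to $f$ is a robust configuration, contrary to Lemma~\ref{lem:robust}.

\proofpart{Case 2: there are no such $x$ and $f$.}
Choose an admissible frame $(W,\bar w)$ with $\bar w$ maximal.
No agent of $C$ desires a triple in $W$ with at most one good of $Q$.
Otherwise we could raise her to that triple, and give a disjoint pair inside $Q$ to an agent of $O$.
If an agent of $C$ accepted a pair in $W$ not inside $Q$, adding a good of $Z$ would produce such a triple.
Hence every accepted pair in $W$ lies inside $Q$.

Take a configuration as in the definition of admissibility, with base agent $j\in C$.
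Give $j$ a spare good and raise her to her new bundle. Call the new vector $w'$, and take a witness for it.
Form~(F3) is impossible, since no two accepted pairs in $W$ are disjoint.
In form~(F2), we would have $T=Z+x$ with $x\in Q$.
No agent of $C$ covets this set, as none desires $Z$, and no agent of $O$ does, by the case assumption.
So the witness has form~(F1), and $T=Q$ is coveted by some $\rho\in C$.
No pair in $Z$ is accepted, so the only other large bundle is $Z$. Let $a$ be its holder.

If $a\in O$, give $Z$ to $a$ and a pair inside $Q$ to $\rho$. Raising $\rho$ to this pair contradicts the maximality of $\bar w$.
If $a\in C$, the witness matches $H_C$ onto $C-a$.
Keep the bundles of $C$, give a pair inside $Q$ to an agent of $O$, and use~\eqref{eq:O}.
This shows that $(W,w')$ is admissible, which again contradicts maximality.
\end{proof}

\subsection{Rank One}

\begin{proposition}\label{prop:one}
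We have $r\ne1$.
\end{proposition}

\begin{proof}
Suppose that $r=1$, and let $(W,w)$ be a pair frame. Then $|W|=5$ and $|H|=n-1$.
Introduce an object $\star$, which each agent values as she does her best pair in $W$.
Choose an assignment of $H+\star$ to $N$ that has utility vector $u\ge w$ and is not Pareto dominated.
Let $i_0$ hold $\star$, and let $P$ be her best pair in $W$. Replacing $\star$ by $P$ gives a partial allocation.

Thus $(W,u)$ is a pair frame, and it is loopless by Lemma~\ref{lem:rank}.
Comparing our matching of $H$ with one that omits any other given agent shows that her object is reachable from $\star$ along arcs.
Apply Lemma~\ref{lem:assign} to obtain $L_0$ and $G$.
If $\star$ were in $G$, a strict arc would lie on a cycle. Hence $i_0\in L_0$.
Under $u$, nobody desires a pair in $W$ or a good outside $G$, and the agents outside $L_0$ accept none of these.

\proofpart{The set $L_0$ has at most two agents.}
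Otherwise, give one good of $W\setminus P$ to each of $i_0$ and two other agents of $L_0$, and raise these three agents to their new bundles.
Now $|G|+3$ agents accept no good outside $G$ and no pair in $W$. Consider a witness.
If it has four large bundles, then by~(C) they contain at most one good of $G$ in total, so none is coveted.
Otherwise, by~(C), it has a triple and two pairs, all held by these agents.
The five goods of $W$ lie in large bundles, with at most one in each pair.
So the triple lies in $W$ and both pairs meet $W$. Again no bundle is coveted, a contradiction.

\proofpart{Thresholds above all pairs in $W$.}
Obtain $u^+$ from $u$ by increasing the threshold of each agent of $L_0$ to the next value of her valuation.
Under $u^+$, nobody accepts a pair in $W$ or a good outside $G$.
So $(M\setminus G,u^+)$ is a frame with base $L_0$. It is loopless, as we can shift goods along the paths of Lemma~\ref{lem:assign}(b).

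In an allocation meeting $u^+$, some bundle avoids $H$, and it has at least three goods.
As $|W|=5$, it is the only such bundle.
Every other bundle therefore has exactly one good of $H$ and at most two goods of $W$, and is not coveted.
No triple in $W$ is coveted either. Hence:
\begin{enumerate}[leftmargin=2.8em]
\item[(W)] In a witness for any $w'\ge u^+$, the coveted bundle is $W$ or a quadruple in $W$. In particular, there are at most two large bundles.
\end{enumerate}
Call an agent \emph{flexible} if she accepts all triples inside some quadruple in $W$.

\proofpart{Claim.}
\emph{There is no frame $(W+h,w')$ with $h\in H$ and $w'\ge u^+$ that has a base $\{i,j\}$ in which $i$ is flexible and $j$ accepts a pair $\{h,x\}$ with $x\in W$.}

\smallskip
Suppose that there is one, and take $w'$ maximal for the given $h$.
Agent $i$ accepts a triple in $W-x$, so there is a configuration with a spare good.
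If there were a tight set, Lemma~\ref{lem:absorb} and~(C) would give a witness with at least three large bundles, contrary to~(W).
So the frame is loopless.

Give the spare good to $j$, raise her to her new bundle, and let $Y$ be a witness for the new vector $w''$.
By~(C) and~(W), the large bundles of $Y$ are a quadruple $T\subseteq W$, coveted by some $\rho$, and the pair $(W+h)\setminus T$, held by some $a$.
If $\rho$ formed a base with $a$ or with $j$ under $w'$, then raising her to the triples inside $T$ would contradict the maximality of $w'$.
So $a$ and $j$ lie in the same parallel class $C$, and $\{i,a\}$ is a base under $w'$.
Take a matching for this base and rematch $H_C$ as in $Y$.
This shows that $\{i,a\}$ is a base under $w''$ too.
Under $w''$, agent $i$ is flexible and $a$ accepts her pair, which contradicts maximality and proves the claim.

\proofpart{The case $|L_0|=2$.}
Let $q$ be the other agent of $L_0$ and $h$ her good, so that $M\setminus G=W+h$.
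Since $h$ is reachable from $\star$ and no arc leaves $G$, there is an arc $\star\to h$.
Thus, under $u^+$, both $i_0$ and $q$ accept every pair containing $h$.
Every agent forms a base with one of them, so by the claim nobody is flexible.
Giving a spare good to each of $i_0$ and $q$ meets $u^+$, so $u^+$ has a witness.
By~(C) and~(W), its coveted bundle is a quadruple in $W$. The agent who covets it is flexible, a contradiction.

\proofpart{The case $|L_0|=1$.}
Here $(W,u^+)$ is a loopless frame of rank $1$, and adding a spare good to $P$ gives a configuration.
While some agent covets a quadruple in $W$, raise her to the triples inside it.
She is a base, so the new frame has a configuration with a flexible base agent and two spare goods.
This frame is again loopless. Otherwise apply Lemma~\ref{lem:absorb} with $t=\min(|K|,2)$.
If $|K|=1$, the result contradicts the claim. If $t=2$, then~(C) gives a witness with at least three large bundles, contrary to~(W).

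Eventually nobody covets a quadruple in $W$.
Now, while some agent covets $W$, raise her to the quadruples in $W$.
Each new frame has a configuration with a spare good, and is again loopless.
Otherwise Lemma~\ref{lem:absorb} and~(C) would give a witness with at least two large bundles, whose coveted bundle would be a quadruple in $W$ by~(W).
The final frame has a configuration, and nobody covets $W$ or a quadruple in $W$.
This contradicts Lemma~\ref{lem:witness} and~(W).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
A counterexample with at most $n+4$ goods gives one with exactly $n+4$, by Lemma~\ref{lem:pad}.
For that instance, Lemma~\ref{lem:rank} gives $r\in\{1,2,3\}$.
Propositions~\ref{prop:three}, \ref{prop:two} and~\ref{prop:one} exclude all three values.
\end{proof}

\section{Conclusion}

For $n\ge4$ agents with strictly increasing valuations, an EF1 and PO allocation is guaranteed exactly when there are at most $n+4$ goods.
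The threshold stays the same if the valuations are also required to be submodular and to be of only two types.

Two questions remain.
The first is whether three agents with strictly increasing valuations always have an EF1 and PO allocation of eight goods.
Given our results and Teh's~\cite{Teh26}, this is the only combination of numbers of agents and goods that is still undecided.
The second concerns stronger forms of incompatibility.
Our examples use ties, and their Pareto improvements need not help every agent, whereas those in the two-agent example of~\cite{Teh26} do.
We do not know the exact threshold for $n\ge3$ when ties are forbidden, or when PO is relaxed to weak Pareto optimality.

\begin{thebibliography}{99}

\bibitem{AMM26}
Hannaneh Akrami, Simon Mackenzie, Alexander Mayorov, Kurt Mehlhorn, Shreyas Srinivas, Mashbat Suzuki, and Christoph Weidenbach.
EFX need not exist. \emph{arXiv:2604.18216}, 2026.

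\bibitem{BCIZ21}
Nawal Benabbou, Mithun Chakraborty, Ayumi Igarashi, and Yair Zick.
Finding fair and efficient allocations for matroid rank valuations.
\emph{ACM Transactions on Economics and Computation}, 9:1--41, 2021.

\bibitem{Budish11}
Eric Budish.
The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes.
\emph{Journal of Political Economy}, 119(6):1061--1103, 2011.

\bibitem{CKMPSW19}
Ioannis Caragiannis, David Kurokawa, Herv\'e Moulin, Ariel~D. Procaccia, Nisarg Shah, and Junxing Wang.
The unreasonable fairness of maximum Nash welfare.
\emph{ACM Transactions on Economics and Computation}, 7(3):12:1--12:32, 2019.

\bibitem{CE09}
Christopher~P. Chambers and Federico Echenique.
Supermodularity and preferences.
\emph{Journal of Economic Theory}, 144(3), 2009.

\bibitem{CN26}
Harish Chandramouleeswaran and Prajakta Nimbhorkar.
Approximate envy-freeness and Pareto optimality beyond additivity.
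\emph{arXiv:2607.18220}, 2026.

\bibitem{CKMS21}
Bhaskar~Ray Chaudhury, Telikepalli Kavitha, Kurt Mehlhorn, and Alkmini Sgouritsa.
A little charity guarantees almost envy-freeness.
\emph{SIAM Journal on Computing}, 50(4), 2021.

\bibitem{EFXthreshold}
The exact threshold for EFX with monotone valuations.
Preprint, \emph{arXiv:2612.20620}, 2026.

\bibitem{LMMS04}
Richard~J. Lipton, Evangelos Markakis, Elchanan Mossel, and Amin Saberi.
On approximately fair allocations of indivisible goods.
In \emph{Proceedings of the 5th ACM Conference on Electronic Commerce (EC)}, pages 125--131, 2004.

\bibitem{MS26}
Simon Mackenzie and Mashbat Suzuki.
When one good is not enough: EF1 and Pareto optimality are not compatible for submodular valuations.
\emph{arXiv:2607.17811}, 2026.

\bibitem{MRT26}
Sepideh Mahabadi, Prasanna Ramakrishnan, and Jakub Tarnawski.
Pareto inefficiency of EFX. \emph{arXiv:2610.29201}, 2026.

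\bibitem{Mahara24}
Ryoga Mahara.
Extension of additive valuations to general valuations on the existence of EFX.
\emph{Mathematics of Operations Research}, 49(2), 2024.

\bibitem{Oxley11}
James Oxley. \emph{Matroid Theory}. Oxford University Press, second edition, 2011.

\bibitem{PR20}
Benjamin Plaut and Tim Roughgarden.
Almost envy-freeness with general valuations.
\emph{SIAM Journal on Discrete Mathematics}, 34(2):1039--1068, 2020.

\bibitem{Teh26}
Nicholas Teh.
Fair division with strictly increasing valuations: A tight threshold for two-agent EF1 and PO.
\emph{arXiv:2607.23367}, 2026.

\end{thebibliography}

\end{document}
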